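# Fisher consistency of multicategory losses: A short proof via ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Chen, Dai, Li and Yeung (2014) stated a general Fisher consistency theorem for smooth, symmetric multicategory losses: the expected loss has a unique minimizer, and this minimizer ranks the classes as their probabilities do. We give a short proof from one identity, which evaluates the derivative of the expected loss where two scores are tied. Uniqueness and ranking are obtained for every probability vector, under weaker hypotheses than the original ones. The existence assertion is false if read without qualification. The same identity proves it for nonnegative losses and positive probabilities, and we determine exactly when it holds otherwise.

*Keywords:* Multiclass margin classification; Fisher consistency; Order preservation; Symmetric losses

## 1. Introduction

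A large margin classifier is trained by minimizing a surrogate for the 0–1 loss. The basic requirement on the surrogate is Fisher consistency: when the class probabilities are known, minimizing the expected surrogate should identify the most probable class. With two classes and a convex margin loss $\eta$, a single derivative decides the matter. Bartlett et al. [2] showed that $\eta$ is classification-calibrated exactly when $\eta'(0)$ exists and is negative.

For an arbitrary number of classes, Z. Zhang et al. [9, Theorem 3] gave a sufficient condition that does not depend on the algebraic form of the loss. In this paper we show that their theorem also comes down to a single derivative.

### 1.1. Multicategory margin losses

Fix an input, and let $\mathbf P=(P_1,\dots,P_m)^T$ be its vector of class probabilities, where $m\ge2$. A classifier assigns to the input a margin vector in

$$\mathcal G=\Big\{\mathbf g\in\mathbb R^m:\ \sum_{j=1}^m g_j=0\Big\}$$

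and pays $\psi_c(\mathbf g)$ if the true class is $c$. The expected loss is

$$R(\mathbf g)=\sum_{c=1}^m P_c\,\psi_c(\mathbf g).$$

We write $\mathbf g^{lk}$ for $\mathbf g$ with coordinates $l$ and $k$ exchanged, and $D_{lk}=\partial/\partial g_l-\partial/\partial g_k$ for the derivative along $\mathbf e_l-\mathbf e_k$.

**Definition 1** ([9])**.** A mapping $\boldsymbol\psi=(\psi_1,\dots,\psi_m)^T:\mathbb R^m\to\mathbb R^m$ belongs to $\Psi$ if, for all $\mathbf g$ and all $l\ne k$,

$$\psi_l(\mathbf g^{lk})=\psi_k(\mathbf g),\qquad \psi_c(\mathbf g^{lk})=\psi_c(\mathbf g)\quad\text{for }c\ne l,k.$$

Theorem 3 of [9] concerns a twice differentiable $\boldsymbol\psi\in\Psi$ and the following two conditions.

- **(H1)** The Hessians are conditionally positive definite: $\mathbf y^T\nabla^2\psi_c(\mathbf g)\,\mathbf y>0$ for all $c$, all $\mathbf g$ and all nonzero $\mathbf y\in\mathcal G$.
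- **(H2)** $D_{lk}\psi_l(\mathbf g)<0$ for all $l\neq k$ and all $\mathbf g\in\mathcal G$.

It asserts that under (H1), $R$ has exactly one minimizer $\hat{\mathbf g}$ in $\mathcal G$, and that under both conditions, $P_l>P_k$ implies $\hat g_l>\hat g_k$.

The proof in [9] forms a Lagrangian and subtracts two of its stationarity equations. It then applies a lemma on monotone mappings twice, once to the two classes being compared and once to the other classes, to reach a contradiction of signs. Existence is inferred from (H1) without further argument.

The shortest earlier route to such a ranking that we know is the exchange argument of T. Zhang [8, Theorem 5] for pairwise comparison losses. Wang and Scott [6] extended it to Gamma-Phi losses. Adapted to $\Psi$, it has three steps:

1. Prove that $R(\mathbf g)-R(\mathbf g^{lk})=(P_l-P_k)(\psi_l(\mathbf g)-\psi_k(\mathbf g))$ (see [6, Lemma 4.2]).
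2. Integrate (H2) between $\mathbf g$ and $\mathbf g^{lk}$ to find the sign of the last factor. This excludes $\hat g_l<\hat g_k$.
3. Exclude $\hat g_l=\hat g_k$ separately, by computing a derivative at the tie.

Other work treats special losses or the related notion of calibration. Zou et al. [10] handled $\psi_c(\mathbf g)=\eta(g_c)$ by solving for a Lagrange multiplier. Tewari and Bartlett [5] characterized calibration geometrically, and Wang and Scott [7] established it for a regular class of relative margin losses. Ávila Pires and Szepesvári [1] reduced the calibration functions of several multicategory losses to two-class quantities.

### 1.2. Contributions and outline

Our observation is that the third step above is the only one needed. We compute the derivative at the point obtained by averaging $\hat g_l$ and $\hat g_k$, and convexity then tells us on which side of that point $\hat{\mathbf g}$ lies. This removes the exchange identity, the integration and the division into cases, and it requires (H2) only at ties. The same derivative, computed at the origin, gives existence, which the exchange argument does not address.

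The ingredients have precedents. The derivative at a tie appears for special losses in [8,6]. Locating a convex minimum from the slope at zero is the binary argument of [2], and averaging two coordinates is a standard device in the theory of Schur-convexity [4]. Unlike the exchange argument, our proof uses convexity, which (H1) supplies.

Section 2 states the result. Section 3 shows why the existence assertion of [9] must be qualified and gives its exact range of validity. Section 4 concludes, and the appendices contain the proofs.

## 2. A general result on Fisher consistency

Under (H1), each $\psi_c$ has a positive second derivative along every line in $\mathcal G$, so it is strictly convex on $\mathcal G$. This is all that we use from (H1).

**Theorem 2.** *Let $\boldsymbol\psi\in\Psi$ be differentiable, with every $\psi_c$ strictly convex on $\mathcal G$, and let $\mathbf P$ be any probability vector.*

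(a) *$R$ has at most one minimizer in $\mathcal G$.*

(b) *Suppose that*

$$D_{lk}\psi_l(\mathbf a)<0\quad\text{for all }l\ne k\text{ and all }\mathbf a\in\mathcal G\text{ with }a_l=a_k. \tag{1}$$

*If $\hat{\mathbf g}$ minimizes $R$ in $\mathcal G$, then $P_l>P_k$ implies $\hat g_l>\hat g_k$.*

(c) *If every $\psi_c$ is nonnegative on $\mathcal G$ and every $P_c$ is positive, then the minimizer exists.*

The whole proof is in Appendix A.1. The hypotheses of (c) are those under which [9] applies its theorem. Its surrogates majorize the 0–1 loss and are therefore nonnegative, and its Theorems 10 and 13 assume $P_c>0$.

Condition (1) is strictly weaker than (H2). For example, $\psi_c(\mathbf g)=\|\mathbf g-\mathbf e_c\|^2$ has $D_{lk}\psi_l(\mathbf g)=2(g_l-g_k-1)$, so it satisfies (1) but not (H2). For $m=2$ and $\psi_c(\mathbf g)=\eta(g_c)$, condition (1) is the condition $\eta'(0)<0$ of [2].

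The specialization to pairwise differences [9, Corollary 4] now needs no matrix computation. Write $\mathbf g^c=(g_j-g_c)_{j\ne c}$.

**Corollary 3.** *Let $\psi_c(\mathbf g)=f(\mathbf g^c)$, where $f:\mathbb R^{m-1}\to\mathbb R$ is symmetric, differentiable and strictly convex. Then statements* (a)–(c) *of Theorem 2 hold.*

See Appendix A.2 for the proof.

## 3. Existence of the minimizer

Theorem 2 does not depend on this section. Its purpose is to show that no true instance of the original existence assertion is left unproved.

### 3.1. Counterexamples

Neither hypothesis of Theorem 2(c) can simply be dropped, even under (H1) and (H2).

**Example 4** (A zero probability)**.** Take the logit loss $\psi_c(\mathbf g)=\log\sum_j e^{g_j}-g_c$, and put $q_j=e^{g_j}/\sum_i e^{g_i}$. Then $\mathbf y^T\nabla^2\psi_c\,\mathbf y$ is the variance of the entries of $\mathbf y$ under $\mathbf q$, which is positive for nonzero $\mathbf y\in\mathcal G$. Also $D_{lk}\psi_l=q_l-q_k-1<0$. Thus (H1) and (H2) hold.

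The gradient $\nabla R=\mathbf q-\mathbf P$ lies in $\mathcal G$, so it must vanish at a minimizer in $\mathcal G$. This is impossible if some $P_c=0$. This behavior of the logit loss is well known (see, e.g., [3]), and Wang and Scott [6] have stressed the role of zero probabilities in consistency proofs.

**Example 5** (A loss unbounded below)**.** Let $m=3$ and $\psi_c(\mathbf g)=\frac12\sqrt{1+\|\mathbf g\|^2}-g_c$. The Hessian is positive definite, and $D_{lk}\psi_l\le \frac{\sqrt2}{2}-1<0$. For $\mathbf P=(0.8,0.1,0.1)^T$, however,

$$R(2t,-t,-t)=\tfrac12\sqrt{1+6t^2}-1.4\,t\longrightarrow-\infty\qquad(t\to\infty).$$

### 3.2. An exact criterion

Let $S=\{c:P_c>0\}$, with indicator vector $\mathbf 1_S$, and define

$$F_S=\sum_{c\in S}\psi_c,\qquad \mathbf u=\mathbf 1_S-\frac{|S|}{m}\mathbf 1\in\mathcal G.$$

**Proposition 6.** *Let $\boldsymbol\psi\in\Psi$ be differentiable, with every $\psi_c$ strictly convex on $\mathcal G$. Then $R$ has a minimizer in $\mathcal G$ if and only if both of the following hold:*

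(i) *the function $t\mapsto R(t\mathbf u)$ attains its minimum on $\mathbb R$;*

(ii) *$R-\varepsilon F_S$ is bounded below on $\mathcal G$ for some $\varepsilon>0$.*

The proof is in Appendix B. Condition (i) is automatic when all probabilities are positive, since then $\mathbf u=\mathbf 0$. Condition (ii) is automatic when the losses are bounded below, with $\varepsilon=\min_{c\in S}P_c$. For a majorization of the 0–1 loss, existence is therefore decided on a single line.

**Remark.** Section 1.1 of [9] informally supposes that each score lies in a compact set. One might take this to mean that $R$ is minimized over $\mathcal G\cap[-B,B]^m$. Existence and uniqueness then follow at once from continuity and strict convexity. If the bounds are inactive, as the stationarity equations in [9] presuppose, the minimizer is global by convexity and Theorem 2(b) applies.

If the bounds are active, the ranking can fail. Take the logit loss with $m=4$, and let $\mathbf a=(B,B,-B,-B)^T$ and $\mathbf P=\mathbf q(\mathbf a)+\delta(2,1,-1,-2)^T$ for a small $\delta>0$. Then $\nabla R(\mathbf a)^T(\mathbf g-\mathbf a)\ge0$ throughout the box. Hence $\mathbf a$ is the minimizer, although $P_1>P_2$ and $a_1=a_2$.

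## 4. Conclusion

When two scores are tied, symmetry cancels every contribution to the derivative of the expected loss in the direction that separates them, except the one due to the difference of their probabilities. For convex losses, this fact proves the ranking theorem of Z. Zhang et al. under a weaker sign condition. It also yields existence of the minimizer in every case where existence holds.

## Appendix A. The proof of Theorem 2 and Corollary 3

### A.1. The proof of Theorem 2

Let $\mathbf w\in\mathbb R^m$, $l\ne k$ and $\mathbf v=\mathbf e_l-\mathbf e_k$. By Definition 1, the function

$$\sum_c w_c\psi_c-(w_l-w_k)\psi_l\;=\;w_k(\psi_l+\psi_k)+\sum_{c\ne l,k}w_c\psi_c$$

is unchanged when coordinates $l$ and $k$ are exchanged. If $a_l=a_k$, it therefore takes equal values at $\mathbf a\pm s\mathbf v$, and its derivative along $\mathbf v$ vanishes at $\mathbf a$. That is,

$$D_{lk}\Big(\sum_c w_c\psi_c\Big)(\mathbf a)=(w_l-w_k)\,D_{lk}\psi_l(\mathbf a)\qquad\text{whenever }a_l=a_k. \tag{2}$$

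**(a)** As a convex combination of strictly convex functions, $R$ is strictly convex on $\mathcal G$, so it has at most one minimizer.

**(b)** Put $t=(\hat g_l-\hat g_k)/2$ and $\mathbf a=\hat{\mathbf g}-t\mathbf v$, so that $\mathbf a\in\mathcal G$ and $a_l=a_k$. The convex function $r(s)=R(\mathbf a+s\mathbf v)$ is minimized at $s=t$. By (2) and (1),

$$r'(0)=(P_l-P_k)\,D_{lk}\psi_l(\mathbf a)<0=r'(t).$$

Since $r'$ is nondecreasing, $t>0$.

**(c)** Let $F=\sum_c\psi_c$. By (2), $D_{lk}F(\mathbf 0)=0$ for all $l\ne k$. The vectors $\mathbf e_l-\mathbf e_k$ span $\mathcal G$, so $\mathbf 0$ is the unique minimizer of the strictly convex function $F$ on $\mathcal G$. Hence $F-F(\mathbf 0)$ has a minimum $\mu>0$ on the unit sphere of $\mathcal G$, and convexity along rays gives

$$F(\mathbf g)\ge F(\mathbf 0)+\mu\|\mathbf g\|\qquad\text{for }\mathbf g\in\mathcal G,\ \|\mathbf g\|\ge1. \tag{3}$$

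Since $R\ge(\min_cP_c)F$, the continuous function $R$ tends to $+\infty$ as $\|\mathbf g\|\to\infty$ in $\mathcal G$. It therefore attains its minimum. □

### A.2. The proof of Corollary 3

The entries of $(\mathbf g^{lk})^l$ are a rearrangement of those of $\mathbf g^k$. For $c\ne l,k$, the entries of $(\mathbf g^{lk})^c$ are a rearrangement of those of $\mathbf g^c$. Since $f$ is symmetric, $\boldsymbol\psi\in\Psi$.

The linear map $\mathbf g\mapsto\mathbf g^c$ vanishes only on constant vectors, so it is injective on $\mathcal G$. Thus $\psi_c$ is differentiable and strictly convex on $\mathcal G$, and Theorem 2 applies. □

## Appendix B. The proof of Proposition 6

Let $h$ be a continuous, strictly convex function on $\mathcal G$ that has a minimizer. The argument for (3), centered at that minimizer, gives constants $\mu>0$ and $\beta$ such that

$$h(\mathbf g)\ge\mu\|\mathbf g\|-\beta\qquad\text{for all }\mathbf g\in\mathcal G. \tag{4}$$

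*Sufficiency.* The coordinates of $t\mathbf u$ are constant on $S$. By Definition 1, the values $\psi_c(t\mathbf u)$ for $c\in S$ coincide, so $F_S(t\mathbf u)=|S|\,R(t\mathbf u)$. By (i), the derivative of $F_S$ along $\mathbf u$ vanishes at some point $\mathbf b=t_0\mathbf u$. By (2) with $\mathbf w=\mathbf 1_S$, so does its derivative along $\mathbf e_l-\mathbf e_k$ whenever $l$ and $k$ are both in $S$ or both outside $S$.

These directions span $\mathcal G$. Indeed, after subtracting a suitable multiple of $\mathbf u$, any vector in $\mathcal G$ has zero sum on $S$ and on its complement. Hence $\mathbf b$ minimizes $F_S$ on $\mathcal G$, and $F_S$ satisfies (4). By (ii), $R$ tends to $+\infty$ as $\|\mathbf g\|\to\infty$ in $\mathcal G$, so it attains its minimum.

*Necessity.* If $R$ has a minimizer, then $R$ satisfies (4), which gives (i). Each $\psi_c$ lies above its tangent plane at $\mathbf 0$ on $\mathcal G$, so there is a $K>0$ with $\psi_c(\mathbf g)\ge-K(1+\|\mathbf g\|)$ for all $c$ and all $\mathbf g\in\mathcal G$. Put $p=\min_{c\in S}P_c$ and $\theta=\mu/(\mu+K)$. Then

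$$
\begin{aligned}
R(\mathbf g)-\theta pF_S(\mathbf g)&=(1-\theta)R(\mathbf g)+\theta\sum_{c\in S}(P_c-p)\psi_c(\mathbf g)\\
&\ge(1-\theta)(\mu\|\mathbf g\|-\beta)-\theta K(1+\|\mathbf g\|)\\
&=-(1-\theta)\beta-\theta K.
\end{aligned}
$$

This is (ii) with $\varepsilon=\theta p$. □
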